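\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}

\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Posterior Robustness of Log-Regularly Varying Regression by Counting Large Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with sufficiently heavy-tailed errors, the posterior distribution ignores observations that move to infinity. Hamura, Irie and Sugasawa proved this for a log-regularly varying scale mixture of normals, under priors that include the horseshoe. This paper gives a short, self-contained proof of their theorem. Whatever the coefficient vector is, there are at least as many large residuals as outliers. The rescaled likelihood therefore has a bound that is free of the coefficients, and dominated convergence applies on the whole parameter space at once. The argument allows any proper prior with one negative moment of the scale, and it needs one non-outlier fewer than the original theorem. We also show that the condition it places on the design and the outliers cannot be weakened.
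\end{abstract}

\section{Introduction}

A Bayesian regression model is called posterior robust if its posterior distribution approaches the one computed from the non-outlying observations as the outliers become more extreme. The notion goes back to \citet{ohagan1979}. When the scale is unknown, it is attained by the log-regularly varying error densities studied by \citet{desgagne2015}. For these densities the limit of the likelihood is easy to find. The difficulty is to pass to the limit in the normalizing constant, whose integral includes coefficient vectors that follow the outliers.

Several ways of doing so are available. \citet{gagnon2020} treat general linear regression, with possibly improper priors, by a long decomposition of the parameter space. \citet{his2022}, HIS hereafter, introduce the extremely heavily-tailed error (EH) distribution and allow priors with unbounded densities and polynomial tails. Their proof rests on five lemmas and covers the space of the $p$ coefficients by $p+1$ regions, on $p$ of which the decay of the prior density is used. Two later papers aim specifically at simplicity. \citet{hamura2023} works with a closed-form error density and a bounded conditional prior density, and uses a covering lemma and a product inequality to estimate the integral region by region. \citet{gagnon2025} obtains the simplest proof we know of, by using a tail bound for normal or sub-exponential priors on the coefficients. Neither result covers the horseshoe prior of \citet{carvalho2010}, so neither yields the theorem of HIS.

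We prove that theorem with no decomposition of the integral and no estimate on the prior of the coefficients. Suppose that there are $k$ non-outliers and $m$ outliers, the latter of order $\omega$. Every regression hyperplane then misses some $m$ observations by at least a constant multiple of $\omega$, and it does not matter which ones they are. Their $m$ likelihood factors cancel the rescaling of the likelihood, and each of the other $k$ factors is at most a constant over the scale $\sigma$. The rescaled likelihood is thus at most $C(1+\sigma^{-k})$ everywhere, which is all that dominated convergence requires.

The ingredients have precedents. That a hyperplane close to an outlier must be far from most non-outliers, whose factors then compensate for it, is the idea behind the decompositions of \citet{desgagne2015} and \citet{gagnon2020}. Similar counts are classical in the theory of breakdown points \citep{rousseeuw1984,mizera1999}. Our bound for a single factor is a version of Lemma~S1.1(ii) of \citet{hamura2023}. The logarithmic inequality behind it, and the change of variables that gives the tail of the EH density, are adapted from HIS. What we add is the use of the count to bound the entire likelihood uniformly in the coefficients. All of these ingredients are proved below.

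Section~\ref{sec:main} describes the model, states the robustness theorem and examines its assumptions. Section~\ref{sec:disc} comments on the scope of the argument. The proofs are in the Supplementary Materials at the end of this document.

\section{Robust regression with the EH distribution}\label{sec:main}

\subsection{The error density and its tails}

Consider the model $y_i=x_i^\top\beta+\sigma\varepsilon_i$, $i=1,\dots,n$, with fixed $x_i\in\R^p$ and unknown $(\beta,\sigma)\in\R^p\times(0,\infty)$. The errors are independent and have the EH density of HIS,
\begin{equation}\label{EH}
f(z)=(1-s)\phi(z)+s\int_0^\infty \frac{1}{\sqrt u}\,\phi\Big(\frac{z}{\sqrt u}\Big)\frac{\gamma}{(1+u)\{1+\log(1+u)\}^{1+\gamma}}\,du,
\end{equation}
where $\phi$ is the standard normal density, and $s\in(0,1]$ and $\gamma>0$ are fixed. To describe its tails, put
\[
\ell(z)=\{1+\log(1+z^2)\}^{1+\gamma}.
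\]
This function increases with $|z|$, and $\ell(z')/\ell(z)\to1$ whenever $|z|\to\infty$ and $z'/z$ has a finite nonzero limit. Since $1+z^2w^2\le(1+z^2)(1+w^2)$, it also satisfies
\begin{equation}\label{sub}
\ell(zw)\le\ell(z)\,\ell(w),\qquad z,w\in\R.
\end{equation}
The next statement is a convenient form of Proposition~1 of HIS.

\begin{prp}\label{prp:tail}
The density $f$ is positive and bounded. The function $q(z)=|z|\,\ell(z)f(z)$ is bounded and tends to $s\gamma$ as $|z|\to\infty$.
\end{prp}

\subsection{Outliers and posterior robustness}

Partition $\{1,\dots,n\}$ into a set $\Kc$ of $k\ge1$ non-outliers and a set $\Lc$ of $m\ge1$ outliers; without outliers there is nothing to prove. The responses are
\[
y_i=a_i+b_i\omega,\qquad b_i=0\ \text{ for } i\in\Kc,\qquad b_i\ne0\ \text{ for } i\in\Lc,
\]
where $a_i$ and $b_i$ are fixed real numbers and $\omega\to\infty$. Write $\Dc$ for all the data and $\Dc^*$ for the non-outlying data. Let $\pi(\beta,\sigma)$ be a proper prior density, and let $E$ denote expectation under it. The model is \emph{posterior robust} if
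\begin{equation}\label{robust}
\lim_{\omega\to\infty}p(\beta,\sigma\mid\Dc)=p(\beta,\sigma\mid\Dc^*)\qquad\text{for all }(\beta,\sigma)\in\R^p\times(0,\infty).
\end{equation}

\subsection{Robustness under general priors}

Theorem~1 of HIS asserts (\ref{robust}) for priors of the form
\begin{equation}\label{prior}
\pi(\beta,\sigma)=\pi_\sigma(\sigma)\prod_{h=1}^p\frac1\sigma\,\pi_\beta\Big(\frac{\beta_h}{\sigma}\Big),
\end{equation}
where $\pi_\sigma$ and $\pi_\beta$ are probability densities, provided that for some $c>0$
\begin{itemize}
\item[(A.1)] $k\ge m+p$;
\item[(A.2)] $\sup_{t\in\R}|t|^c\pi_\beta(t)<\infty$;
\item[(A.3)] $E[\sigma^{-k}]$, $E[\sigma^{c-1}]$ and $E[\sigma^{c-n}]$ are finite.
\end{itemize}
The covariate vectors are understood there to be in \emph{general position}, meaning that any $p$ of them are linearly independent. HIS state this in their Lemma~S4 rather than in the theorem. Section~\ref{sec:sharp} shows that the theorem is false if nothing is assumed about the design.

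We prove the following stronger statement.

\begin{thm}\label{thm:main}
Let the errors have density (\ref{EH}), and let $\pi$ be any proper prior density. Suppose that
\begin{itemize}
\item[\rm(B.1)] for every $\theta\in\R^p$, the equality $x_i^\top\theta=b_i$ holds for at most $k$ of the $n$ indices;
\item[\rm(B.2)] $E[\sigma^{-k}]<\infty$.
\end{itemize}
Then the model is posterior robust.
\end{thm}

Assumption (B.1) says that no coefficient vector fits more of the drifts $b_1,\dots,b_n$ than $\theta=0$, which fits exactly the $k$ non-outliers. If the $x_i$, $i\in\Kc$, are in general position, then any $\theta\ne0$ is orthogonal to at most $p-1$ of them, so it fits at most $m+p-1$ indices in all. Hence (B.1) holds when $k\ge m+p-1$, and we obtain the following.

\begin{cor}\label{cor:his}
If the $x_i$, $i\in\Kc$, are in general position, $k\ge m+p-1$ and $E[\sigma^{-k}]<\infty$, then the model is posterior robust. In particular, Theorem~1 of HIS holds.
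\end{cor}

Under (A.1), the same count even allows one non-outlier to be exempt from general position.

Assumption (B.2) is the first of the three moment conditions in (A.3). The other two, the density bound (A.2) and the product form (\ref{prior}) are not needed. For example, if $\sigma^2$ has an inverse-gamma prior, then the conditional prior of $\beta$ may be any probability density.

\subsection{Necessity of the design condition}\label{sec:sharp}

Assumption (B.1) cannot be relaxed, even within the class of priors considered by HIS.

\begin{prp}\label{prp:sharp}
If (B.1) fails, then there is a prior of the form (\ref{prior}), satisfying (A.2) and (A.3), for which $p(\beta,\sigma\mid\Dc)\to0$ at every $(\beta,\sigma)$ along the sequence $\omega=2^j$. Under this prior the model is not posterior robust.
\end{prp}

Thus (B.1) describes exactly the designs and drifts for which all the priors of HIS give a robust posterior. Proposition~\ref{prp:sharp} plays no part in the proof of Theorem~\ref{thm:main}, but it has two consequences for the assumptions.

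First, (A.1)--(A.3) alone are not sufficient. Take $p=2$ and $k\ge m+2$, with $x_i=(1,0)^\top$ for $i\in\Kc$, and $x_i=(1,1)^\top$ and $b_i=1$ for $i\in\Lc$. Then $\theta=(0,1)^\top$ fits all $n$ indices.

Second, the count in Corollary~\ref{cor:his} is sharp. Let $x_1,\dots,x_n$ be in general position and let $p-1\le k\le m+p-2$. Choose $\theta\ne0$ orthogonal to $p-1$ of the non-outlying $x_i$, and put $b_i=x_i^\top\theta$ for $i\in\Lc$. These drifts are nonzero by general position, and $\theta$ fits $m+p-1>k$ indices.

\section{Discussions}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses the error density only through Proposition~\ref{prp:tail}. It therefore applies to every positive bounded density for which $|z|(\log|z|)^{1+\gamma}f(z)$ has a finite positive limit as $|z|\to\infty$, including the log-Pareto-tailed normal density used by \citet{gagnon2020}. By Scheff\'e's lemma, (\ref{robust}) also gives convergence of the posterior in total variation.

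The argument does rely on a proper prior and on (B.2). It does not replace the results of \citet{gagnon2020} for improper priors or of \citet{hamura2023} for scale priors without negative moments. Also, (B.1) is necessary only for robustness over a whole class of priors. A particular light-tailed prior can be robust without it, as in \citet{gagnon2025}.

\newpage
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

Sections~\ref{S:lem}--\ref{S:thm} form the complete proof of Theorem~\ref{thm:main}, and Section~\ref{S:sharp} proves the converse. Throughout, $r_i=y_i-x_i^\top\beta$ denotes the $i$th residual.

\section{A lemma on residuals}\label{S:lem}

\begin{lem}\label{lem:count}
Under (B.1), there exist $\delta,\omega_0>0$ such that, for all $\omega\ge\omega_0$ and all $\beta\in\R^p$, at least $m$ of the $n$ residuals satisfy $|r_i|\ge\delta\omega$.
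\end{lem}

\begin{proof}
Let $I$ be a set of $k+1$ indices. By (B.1), the vector $(b_i)_{i\in I}$ is outside the subspace $\{(x_i^\top\theta)_{i\in I}:\theta\in\R^p\}$. So there are numbers $v_i$ with $\sum_{i\in I}v_ix_i=0$ and $\sum_{i\in I}v_ib_i=1$, and then
\[
\sum_{i\in I}v_ir_i=\omega+\sum_{i\in I}v_ia_i\qquad\text{for every }\beta.
\]
Hence $\max_{i\in I}|r_i|\ge\omega/(2\sum_{i\in I}|v_i|)$ once $\omega\ge2|\sum_{i\in I}v_ia_i|$. There are finitely many sets $I$, so one pair $(\delta,\omega_0)$ serves for all of them. Thus at most $k=n-m$ residuals can satisfy $|r_i|<\delta\omega$.
\end{proof}

\section{Proof of Proposition~\ref{prp:tail}}\label{S:tail}

We have $0<f(z)\le f(0)<\infty$, because $u^{-1/2}(1+u)^{-1}$ is integrable on $(0,\infty)$. For $z\ne0$, the substitution $u=z^2/t^2$ in (\ref{EH}) gives
\[
q(z)=(1-s)|z|\,\ell(z)\phi(z)+2s\gamma\int_0^\infty\frac{z^2}{z^2+t^2}\,\frac{\ell(z)}{\ell(z/t)}\,\phi(t)\,dt.
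\]
The first term is bounded and tends to $0$ as $|z|\to\infty$. The integrand tends to $\phi(t)$, and by (\ref{sub}) it is at most the integrable function $\ell(t)\phi(t)$. So the second term is bounded and, by dominated convergence, tends to $s\gamma$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{S:thm}

Define the rescaled likelihood of $\Dc$ and the likelihood of $\Dc^*$ by
\[
g_\omega(\beta,\sigma)=\{\omega\ell(\omega)\}^m\prod_{i=1}^n\frac{f(r_i/\sigma)}{\sigma},\qquad
g_*(\beta,\sigma)=\prod_{i\in\Kc}\frac{f(r_i/\sigma)}{\sigma}.
\]
For $r\ne0$, the definition of $q$ gives
\begin{equation}\label{factor}
\omega\ell(\omega)\,\frac{f(r/\sigma)}{\sigma}=q(r/\sigma)\,\frac{\omega}{|r|}\,\frac{\ell(\omega)}{\ell(r/\sigma)}.
\end{equation}

\emph{The limit.} Fix $(\beta,\sigma)$. For $i\in\Lc$ we have $r_i/\omega\to b_i\ne0$, so (\ref{factor}) with $r=r_i$ tends to $s\gamma/|b_i|$. Therefore
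\begin{equation}\label{limit}
g_\omega(\beta,\sigma)\to A\,g_*(\beta,\sigma),\qquad A=\prod_{i\in\Lc}\frac{s\gamma}{|b_i|}>0.
\end{equation}

\emph{The bound.} Let $M$ be an upper bound for both $f$ and $q$. If $|r|\ge\delta\omega$, then $\ell(\omega)\le\ell(r/\delta)\le\ell(r/\sigma)\,\ell(\sigma/\delta)$ by (\ref{sub}), so (\ref{factor}) is at most $M\ell(\sigma/\delta)/\delta$. Apply this to $m$ residuals supplied by Lemma~\ref{lem:count}, and apply $f\le M$ to the other $k$. For all $\omega\ge\omega_0$ and all $(\beta,\sigma)$, we get
\begin{equation}\label{bound}
g_\omega(\beta,\sigma)\le\Big(\frac M\sigma\Big)^k\Big\{\frac{M\ell(\sigma/\delta)}{\delta}\Big\}^m\le C(1+\sigma^{-k})
\end{equation}
for a constant $C$. The last step holds because $\ell(\sigma/\delta)^m$ is bounded on $(0,1]$ and $\sigma^{-k}\ell(\sigma/\delta)^m$ is bounded on $[1,\infty)$.

By (B.2), the right side of (\ref{bound}) is integrable under the prior. Dominated convergence gives $E[g_\omega]\to A\,E[g_*]<\infty$, and $E[g_*]>0$ because $f>0$. Hence, at every $(\beta,\sigma)$,
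\[
\frac{g_\omega(\beta,\sigma)}{E[g_\omega]}\to\frac{g_*(\beta,\sigma)}{E[g_*]}.
\]
Multiplying by $\pi(\beta,\sigma)$ gives (\ref{robust}). \qed

\section{Proof of Proposition~\ref{prp:sharp}}\label{S:sharp}

Choose $\theta$ such that $I=\{i:x_i^\top\theta=b_i\}$ has at least $k+1$ elements. Let $c=1/(2p+2)$ and $\omega_j=2^j$, and take the prior (\ref{prior}) with
\[
\pi_\beta(t)\propto\sum_{h=1}^p\sum_{j=1}^\infty\omega_j^{-2c}\,\mathbf 1(|t-\omega_j\theta_h|\le1),
\]
and with $\pi_\sigma(\sigma)=c(\sigma-1)^{c-1}$ for $1<\sigma<2$ and $\pi_\sigma(\sigma)=0$ otherwise. The double sum is bounded and integrable. On the support of its $(h,j)$ term we have $|t|^c\le(1+|\theta_h|)^c\omega_j^c$, so (A.2) follows from $\sum_j\omega_j^{-c}<\infty$. Assumption (A.3) holds because $1<\sigma<2$ under the prior.

Consider the events
\[
B_j=\{1<\sigma<1+1/\omega_j\ \text{ and }\ |\beta_h/\sigma-\omega_j\theta_h|\le1\text{ for all }h\}.
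\]
The variables $\sigma,\beta_1/\sigma,\dots,\beta_p/\sigma$ are independent under the prior. So the prior probability of $B_j$ is at least a positive constant times $\omega_j^{-c}\omega_j^{-2pc}=\omega_j^{c-1}$.

Let $\omega=\omega_j$. On $B_j$ we have $|\beta_h-\omega_j\theta_h|\le2+|\theta_h|$, and hence
\[
r_i=(b_i-x_i^\top\theta)\,\omega_j+O(1)
\]
uniformly on $B_j$ as $j\to\infty$. For $i\in I$ the residual is bounded. Since $f$ is positive and nonincreasing in $|z|$, the factor $f(r_i/\sigma)/\sigma$ is bounded away from $0$. For $i\notin I$ and large $j$, the ratio $|r_i|/\omega_j$ lies between two positive constants. Then (\ref{factor}) with $r=r_i$ is bounded away from $0$, by Proposition~\ref{prp:tail} and (\ref{sub}).

At most $m-1$ indices lie outside $I$, so at least one factor $\omega_j\ell(\omega_j)\ge\omega_j$ of $g_{\omega_j}$ is left over. Integrating over $B_j$ gives $E[g_{\omega_j}]\ge C'\omega_j^{c}$ for some $C'>0$ and all large $j$, so $E[g_{\omega_j}]\to\infty$. The limit (\ref{limit}) did not use (B.1), and $\pi$ is finite everywhere. Consequently $p(\beta,\sigma\mid\Dc)=\pi(\beta,\sigma)\,g_{\omega_j}(\beta,\sigma)/E[g_{\omega_j}]\to0$ at every point. Since $p(\beta,\sigma\mid\Dc^*)$ is a probability density, (\ref{robust}) fails. \qed

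\end{document}
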